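# Three Speeds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete prediction problems are usually learned by minimizing a regularized convex surrogate. Margin conditions accelerate the least-squares surrogate, and other surrogates have been expected to benefit in the same way. We show that they do not, and we compute the difference. Take any finite target loss, bounded features, a well-specified model and a hard margin. With the best regularization, the worst-case excess risk has exact order $n^{-1/2}$ for every consistent polyhedral surrogate, $n^{-2/3}$ for logistic regression and conditional random fields, and $\log(n)/n$ for least squares. The lower bounds hold even if an oracle chooses the regularization and the decoding after seeing the data. Under source, capacity and interpolation conditions, we extend "super fast" rates to smooth surrogates, and we find their exact exponent in the regime where curvature is the bottleneck. In binary classification, the $n^{-2/3}$ barrier holds for every calibrated convex margin loss that is not quadratic on the range of its minimizers.

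## 1 Introduction

To predict a discrete output, one usually fits a continuous score with a convex loss and then decodes it. There are three standard choices of loss: max-margin losses, likelihood losses and least squares. Each can be made consistent, so it is natural to ask which one learns fastest.

The usual tool for this question is a calibration inequality, which bounds the target excess risk by the surrogate excess risk. It favors max-margin losses, for which the inequality is linear (Bartlett et al., 2006; Frongillo and Waggoner, 2021). Cabannes, Bach and Rudi (2021) showed that this tool can be very loose. By combining a margin condition with pointwise concentration, they obtained arbitrarily fast rates for least squares on any finite prediction problem. They suggested that the analysis should carry over to other smooth surrogates, and left this open.

We answer this question. The acceleration carries over only in part, and the order of the three families is the reverse of the one that calibration suggests. For well-specified linear prediction in arbitrary dimension under a hard margin, the worst-case rates are as follows.

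| Surrogate | Examples | Exact rate |
|---|---|---|
| Polyhedral | hinge loss, consistent max-margin losses | $n^{-1/2}$ |
| Smooth and curved | logistic and exponential losses, conditional random fields | $n^{-2/3}$ |
| Quadratic | least squares | $\log(n)/n$ |

Under a margin condition, small centered fluctuations of the score cost almost nothing. One would therefore like to regularize much less than in regression. With a quadratic loss the extra fluctuations stay centered. Other losses turn them into a systematic drift, which a linear model can extrapolate into wrong decisions.

### 1.1 Contributions

- In Section 3, we prove pointwise concentration for smooth surrogates. This gives them arbitrarily fast rates, strictly faster than those proved by Cabannes et al. (2021) for least squares.
- In Section 4, we prove the three exact rates above for any finite target loss. We also show that the exponent of Section 3 is exact whenever its curvature term dominates.
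- In Section 5, we treat convex margin losses with no smoothness assumption. We also exhibit one class of binary problems, well specified for all the losses at once, on which the three rates occur.

### 1.2 Related work

**Margin conditions.** Rates faster than $1/n$ go back to Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). Exponential rates are known for smooth multiclass losses (Vigogna et al., 2022) and for the hinge loss (Cabannes and Vigogna, 2023). These require the regularized population solution to be uniformly close to its limit, which under our hard-margin assumptions happens only below a problem-dependent regularization level. They are therefore compatible with our worst-case bounds.

**Comparison of surrogates.** Comparisons through upper bounds (Rosasco et al., 2004) or misspecified problems (Ben-David et al., 2012) favor the hinge loss. Long and Servedio (2010) defeat convex losses with label noise in a misspecified model. For the surrogate excess risk, logistic regression matches least squares (Marteau-Ferey et al., 2019). Mai and Liao (2019) prove optimality properties of the square loss for Gaussian mixtures in proportional dimension, and Hui and Belkin (2021) report its good empirical behavior. We are not aware of an earlier separation of the three families by exact rates in a well-specified model.

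**Bias in high dimension.** The drift that we exploit is the incidental-parameter bias of Neyman and Scott (1948), whose leading coefficient is given by Cox and Snell (1968). See also Sur and Candès (2019). That nearly orthogonal features change the effective loss appears in Shamir (2022), and through Moreau envelopes in Zhou et al. (2022). That pointwise estimation with kernel ridge regression calls for less regularization is shown by Tuo and Zou (2024).

## 2 Structured Prediction with Convex Surrogates

In this section, we define the estimator, the three families of surrogates and the classes of problems.

### 2.1 Surrogate risk minimization

Let $\mathcal Y$ and $\mathcal Z$ be finite with $|\mathcal Z|\ge2$, and let $\ell:\mathcal Z\times\mathcal Y\to\mathbb R_+$. For a distribution $\mu$ on $\mathcal Y$, write $\ell_\mu(z)=\mathbb E_\mu\ell(z,Y)$. We assume that each $z$ is the unique minimizer of some $\ell_\mu$. The *gap* $\gamma(\mu)$ is the difference between the two smallest values of $\ell_\mu$. Given a distribution $\rho$ on $\mathcal X\times\mathcal Y$, the excess risk of $f:\mathcal X\to\mathcal Z$ is
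$$\mathcal E(f)=\mathbb E_X\big[\ell_{\rho|_X}(f(X))-\min\ell_{\rho|_X}\big].$$

A *surrogate* is a function $S:\mathbb R^k\times\mathcal Y\to\mathbb R_+$, convex in its first argument, together with a decoding $d:\mathbb R^k\to\mathcal Z$. We make two standing assumptions.

- The function $S_\mu=\mathbb E_\mu S(\cdot,Y)$ has a minimizer whenever $\mu$ has full support.
- The surrogate is consistent: $\mathcal E(d\circ\theta)$ is bounded by a function of the surrogate excess risk of $\theta$ that vanishes continuously at zero. In particular, $d$ maps minimizers of $S_\mu$ to minimizers of $\ell_\mu$.

We call $(\theta,\mu)$ an *optimal pair* if $\mu$ has full support, $\gamma(\mu)>0$, and $\theta$ minimizes $S_\mu$.

Features are linear maps $\Phi(x):\mathcal G\to\mathbb R^k$ on a separable Hilbert space $\mathcal G$. This covers scalar kernels and the joint feature maps of structured prediction. From $n$ independent samples, the estimator is $\theta_{n,\lambda}(x)=\Phi(x)\hat w$, where
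$$\hat w=\operatorname*{arg\,min}_{w\in\mathcal G}\ \frac1n\sum_{i=1}^nS(\Phi(X_i)w,Y_i)+\frac\lambda2\|w\|^2.\tag{1}$$

### 2.2 Three families of surrogates

A surrogate is *polyhedral* if each $S(\cdot,y)$ is a maximum of finitely many affine functions.

It is *smooth* if each $S(\cdot,y)$ is $C^3$ with positive definite Hessian and the decoding is stable. Stability means that for each $R$ there is $C$ such that
$$\ell_\mu(d(\theta'))-\min\ell_\mu\le C|\theta'-\theta|\quad\text{for all }\theta'\text{, whenever }\theta\text{ minimizes }S_\mu\text{ and }|\theta|\le R.\tag{2}$$

A smooth surrogate is *quadratic* if its Hessian depends on neither $\theta$ nor $y$.

It is *curved* if there are an optimal pair $(\theta_0,\mu_0)$ and a unit vector $e$ such that
$$2HJ\ne TV,\qquad H=\mathbb Ef_Y'',\quad J=\mathbb Ef_Y'f_Y'',\quad T=\mathbb Ef_Y''',\quad V=\mathbb Ef_Y'^2.\tag{3}$$
Here $f_y(u)=S(\theta_0+ue,y)$, the derivatives are taken at $0$, and $Y\sim\mu_0$. Condition (3) says that the Cox–Snell bias does not vanish identically.

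**Example 1 (Fenchel–Young losses).** Write $\ell(z,y)$ as an affine function of a vector $\phi(y)$, where $\phi(\mathcal Y)$ affinely spans $\mathbb R^k$. Let $S(\theta,y)=\Omega(\theta)-\langle\theta,\phi(y)\rangle+c_y$, with $\Omega$ of class $C^3$ and $\nabla^2\Omega\succ0$ (Nowak-Vila et al., 2019; Blondel et al., 2020). Decoding with $\nabla\Omega(\theta)$ in place of $\mathbb E_\mu\phi(Y)$ gives (2). Here $J=0$, $V>0$ and $T=\nabla^3\Omega(\theta_0)[e,e,e]$. So $S$ is curved unless $\nabla^3\Omega$ vanishes at every optimal pair. Logistic regression and conditional random fields are curved. The choice $\Omega=|\cdot|^2/2$ is the least-squares surrogate of Ciliberto et al. (2016).

### 2.3 Regularity and margin assumptions

Let $\Sigma=\mathbb E[\Phi(X)^*\Phi(X)]$, and let $K$ be the operator $Kf=\Phi(\cdot)\mathbb E[\Phi(X)^*f(X)]$ on $L^2(\rho_{\mathcal X};\mathbb R^k)$. We use the conditions of Cabannes et al. (2021), with an explicit constant $B\ge1$.

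**Assumption 1 (Capacity).** $\operatorname{Tr}\Sigma^\sigma\le B$.

**Assumption 2 (Interpolation).** For almost every $x$ and all $w$, $|\Phi(x)w|\le B\|\Sigma^{1/2-p}w\|$.

**Assumption 3 (Source).** There is $\theta^*=K^qg$, with $\|g\|_{L^2}\le B$, such that $\theta^*(x)$ minimizes $S_{\rho|_x}$ for almost every $x$.

**Assumption 4 (Margin).** $\mathbb P(\gamma(\rho|_X)<u)\le(Bu)^\alpha$ for all $u>0$. For $\alpha=\infty$, this means that $\gamma(\rho|_X)\ge1/B$ almost surely.

Throughout, $0<\sigma\le2p\le1$, and either $p<q\le1$ or $p=q=1/2$.

We write $\mathcal P_B$ for the class of problems $(\Phi,\rho)$ with $\sigma=1$, $p=q=1/2$ and $\alpha=\infty$. These are the problems with bounded features, a well-specified parameter of bounded norm, and a hard margin.

Constants $c,C>0$ may change from line to line. They depend on $\ell$, $S$, $d$, $B$ and the exponents, and never on $n$, $\lambda$ or the dimension of $\mathcal G$.

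## 3 Rate acceleration for smooth surrogates

In this section, we separate the fluctuations of the score, which the margin absorbs, from its bias. Set
$$s^2=\frac{B^2\lambda^{-2p}}n,\qquad\beta=\begin{cases}0&\text{if $S$ is quadratic,}\\ \lambda^{-p-\sigma/2}/n&\text{otherwise.}\end{cases}$$

**Lemma 1 (Pointwise concentration).** *Let $S$ be $C^3$, with $cI\preceq\nabla^2S\preceq CI$, and with $\nabla^3S$ and the differences $\nabla S(\cdot,y)-\nabla S(\cdot,y')$ bounded. Suppose that Assumptions 1–3 hold, that $\lambda\le1$, and that $s$ is below a small constant. Let $\bar\theta=\mathbb E[\theta_{n,\lambda}\mid X_1,\dots,X_n]$. With probability at least $1-Cne^{-c/s^2}$ over the inputs,*
$$\sup_x\mathbb P\big(|\theta_{n,\lambda}(x)-\bar\theta(x)|>u\mid X_1,\dots,X_n\big)\le Ce^{-cu^2/s^2}\quad\text{for all }u>0,$$
$$\|\bar\theta-\theta^*\|_{L^2}+\lambda^p\|\bar\theta-\theta^*\|_{L^\infty}\le C(\lambda^q+\beta).$$

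The fluctuations thus have the same order as for least squares. The loss enters only through the bias $\beta$, which grows as $\lambda$ decreases. Define
$$\kappa=\max\Big(q-p,\frac{2q}{2+\alpha}\Big),\qquad\nu_0=2\kappa+2p,\qquad\nu_1=q+p+\frac\sigma2.$$

**Theorem 2 (Fast rates for smooth surrogates).** *Let $S$ be smooth, and let Assumptions 1–4 hold with $0<\alpha<\infty$. Set $\nu=\nu_0$ if $S$ is quadratic, and $\nu=\max(\nu_0,\nu_1)$ otherwise. For $\lambda=C_0n^{-1/\nu}$ with $C_0$ a large enough constant,*
$$\mathbb E\,\mathcal E(d\circ\theta_{n,\lambda})\le Cn^{-\kappa(1+\alpha)/\nu}.$$

Both results are proved in Appendix A. The exponent always exceeds $(q-p)(1+\alpha)/(2q+\sigma)$, the one obtained by Cabannes et al. (2021) for least squares. When $q>p$, it tends to infinity with $\alpha$.

## 4 Exact rates

In this section, we show that the curvature term $\beta$ is unavoidable and that kinks cost even more. Our lower bounds take the following strong form.

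**Definition 3.** *A surrogate is* blocked at rate $r_n$ *on a class if there is $c>0$ with the following property. For every large $n$, the class contains a problem on which, with probability at least $1/2$,*
$$\inf_{\lambda>0}\ \inf_{d':\mathbb R^k\to\mathcal Z\ \mathrm{measurable}}\ \mathcal E(d'\circ\theta_{n,\lambda})\ge c\,r_n.$$

Neither cross-validation nor recalibration of the score can overcome such a bound.

### 4.1 No density separation

**Theorem 4 (Three speeds).** *For every loss $\ell$, every surrogate $S$ in one of the three families, and $B$ large enough,*
$$\inf_{\lambda>0}\ \sup_{\mathcal P_B}\ \mathbb E\,\mathcal E(d\circ\theta_{n,\lambda})\asymp\begin{cases}n^{-1/2}&\text{if $S$ is polyhedral,}\\ n^{-2/3}&\text{if $S$ is curved,}\\ \log(n)/n&\text{if $S$ is quadratic.}\end{cases}$$
*In each case, $S$ is blocked at that rate on $\mathcal P_B$.*

*Sketch of the lower bounds, details in Appendix B.* Regularization hides a feature carried by a mass of order $\lambda$, so a small risk requires a small $\lambda$. Irrelevant features then overfit by an amount $\tau=1/(n\lambda)$. With a polyhedral or curved loss, this shifts the best common score of a large group of inputs by about $\tau$.

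Now add a feature that equals $\tau$ on this group and is of order one on a rare group of mass $\omega$. Realizing the shift with this feature ruins the rare group, at a surrogate cost of order $\omega+\lambda$. The gain is of order $\tau$ at a kink and $\tau^2$ for a curved loss. With $\omega\asymp\lambda$, the estimator accepts this trade when $\lambda\lesssim n^{-1/2}$ and $\lambda\lesssim n^{-2/3}$ respectively. ∎

### 4.2 Low density separation

**Theorem 5 (Exact exponent of curved surrogates).** *Let $S$ be curved, $0<\alpha<\infty$ and $\nu_1>\nu_0$. For $B$ large enough, $S$ is blocked at rate $n^{-\kappa(1+\alpha)/\nu_1}$ on the class defined by Assumptions 1–4.*

In this regime, Theorem 2 is therefore exact for curved surrogates, and least squares is polynomially faster.

**Example 2 (Bounded kernels).** Let $\sigma=1$, $p=q=1/2$ and $\alpha>2$. The exponent is exactly $\frac{2(1+\alpha)}{3(2+\alpha)}$ for curved surrogates and at least $\frac{1+\alpha}{4+\alpha}$ for least squares. It remains exactly $\frac12$ for polyhedral surrogates, whose upper bound uses no margin condition.

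**Example 3 (Losing super fast rates).** Let $q=1/2$, $p=2/5$, $\sigma=4/5$ and $\alpha=11$. Least squares achieves $n^{-6/5}$. Logistic regression has exact rate $n^{-12/13}$.

**Remark 6 (Scope).** As usual for worst-case rates, the hard problems depend on $n$. They are linear problems of growing dimension, and for $k>1$ they use matrix-valued features. We make no claim about a particular nonlinear kernel, such as the Gaussian one. We also do not claim that Theorem 2 is sharp when $\nu=\nu_0$.

## 5 Application to binary classification

In this section, $\ell$ is the 0–1 loss and $S(\theta,y)=\varphi(y\theta)$. The function $\varphi\ge0$ is convex and differentiable at $0$ with $\varphi'(0)<0$, which is the condition for consistency (Bartlett et al., 2006). Let $\Theta(\eta)$ be the set of minimizers of $S_\eta=\eta\varphi(\cdot)+(1-\eta)\varphi(-\,\cdot)$, and let $I=\bigcup_{1/2<\eta<1}\Theta(\eta)$.

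**Theorem 7 (Only quadratic losses can escape).** *At least one of the following holds.*

1. *$I$ is a nonempty open interval on which $\varphi(\theta)$ and $\varphi(-\theta)$ are quadratic polynomials with the same positive leading coefficient.*
2. *$S$ is blocked at rate $n^{-2/3}$ on $\mathcal P_B$ for $B$ large enough.*

The first case contains the square loss. It also contains losses such as the squared hinge, whose rate we do not determine.

The class $\mathcal P_B$ depends on $S$ through Assumption 3. The separation does not come from this dependence.

**Corollary 8 (One class, three rates).** *Fix $\eta\in(1/2,1)$ and $B$ large enough. Consider the linear problems with $\|X\|\le B$ for which some $w^*$ with $\|w^*\|\le B$ satisfies*
$$\langle w^*,X\rangle\in\{-1,1\},\qquad\mathbb P(Y=\langle w^*,X\rangle\mid X)=\eta.$$
*On this class, the worst-case rate with the best $\lambda$ is $n^{-1/2}$ for the hinge loss, $n^{-2/3}$ for the logistic and exponential losses, and $\log(n)/n$ for the square loss.*

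Both results are proved in Appendix C. Binary problems in $\mathcal P_B$ are margin halfspaces with bounded noise. Their information-theoretic rate is $1/n$ up to logarithms (Massart and Nédélec, 2006; see Diakonikolas and Zarifis, 2024). The slower rates are thus caused by the estimator (1).

## 6 Conclusion

We have shown that the choice of surrogate changes the exponent of the learning curve under a margin condition, even when the model is well specified. Least squares keeps its fluctuations centered, and the margin absorbs them. Curved and polyhedral surrogates convert part of them into bias. Several questions follow.

- *Computational.* Can a bias correction give conditional random fields the exponent of least squares?
- *Theoretical.* Do the same barriers hold for early-stopped gradient descent, and for which specific kernels do they disappear?
- *Applied.* Is the drift visible in models with many rare categorical features, which resemble our hard problems?

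## Appendix A. Upper bounds

We discard a null set of inputs, so that almost sure bounds hold everywhere.

### A.1 Proof of Lemma 1

**Population quantities.** Let $h(x)=n^{-1}\|\Phi(x)(\Sigma+\lambda)^{-1/2}\|_{\rm op}^2$. Assumptions 1 and 2 give
$$h\le s^2,\qquad n\,\mathbb Eh(X)\le\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}\le B\lambda^{-\sigma}.$$
Let $w_\lambda=(\Sigma+\lambda)^{-1}\mathbb E[\Phi(X)^*\theta^*(X)]$ and $\theta_\lambda=\Phi w_\lambda=K(K+\lambda)^{-1}\theta^*$. Assumption 2 implies $\|K^pf\|_{L^\infty}\le B\|f\|_{L^2}$. Spectral calculus then gives
$$\|\theta_\lambda-\theta^*\|_{L^2}\le B\lambda^q,\quad\|\theta_\lambda-\theta^*\|_{L^\infty}\le B^2\lambda^{q-p},\quad\lambda\|(\Sigma+\lambda)^{-1/2}w_\lambda\|\le B\lambda^q.\tag{4}$$

**A good design.** Write $\Phi_i=\Phi(X_i)$ and $h_i=h(X_i)$. Let $\hat\Sigma$ and $\|\cdot\|_n$ be the empirical covariance and $L^2$ norm. Consider the event
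$$\hat\Sigma+\lambda\succeq\tfrac12(\Sigma+\lambda),\qquad\sum_ih_i\le2B\lambda^{-\sigma},\qquad\|\theta_\lambda-\theta^*\|_n^2\le2B^2\lambda^{2q}.\tag{5}$$
By Chernoff's bound, the last two conditions fail with probability at most $2e^{-c/s^2}$.

The first condition is trivial if $\|\Sigma\|\le\lambda$. Otherwise, consider $(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\lambda)^{-1/2}$. It is a sum of independent centered operators of norm at most $s^2$, with total variance $\preceq s^2\Sigma(\Sigma+\lambda)^{-1}$. The intrinsic Bernstein inequality (Minsker, 2017; Tropp, 2015, Theorem 7.7.1) bounds the probability that its largest eigenvalue exceeds $1/2$ by $C\lambda^{-\sigma}e^{-c/s^2}\le Cne^{-c/s^2}$.

We now fix inputs satisfying (5). Set $|w|_\lambda^2=\langle w,(\hat\Sigma+\lambda)w\rangle$. Then
$$|\Phi(x)w|^2\le2nh(x)|w|_\lambda^2,\qquad\|\Phi w\|_{L^2}^2\le2|w|_\lambda^2.\tag{6}$$
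The objective $F$ of (1) is $c$-strongly convex for $|\cdot|_\lambda$.

**Control of the fluctuations.** Fix arbitrary labels $(Y_i)$ and $(Y_i')$. Let $\hat w+\Delta_i$ be the solution of (1) when only $Y_i$ is replaced by $Y'_i$. Then $\nabla F(\hat w+\Delta_i)=n^{-1}\Phi_i^*g_i$ with $|g_i|\le C$. Strong convexity and (6) give $|\Delta_i|_\lambda^2\le Ch_i/n$. With $P_{ij}=|\Phi_j\Delta_i|^2$, we get
$$\sum_jP_{ij}\le Ch_i,\qquad|\Phi_i\Delta_i|\le Ch_i.\tag{7}$$
Taylor's formula gives
$$\nabla^2F(\hat w)\Delta_i=\frac1n\Phi_i^*g_i-\frac1n\sum_j\Phi_j^*r_{ij},\qquad|r_{ij}|\le CP_{ij}.$$
For an input $x$ and a unit vector $e$, let $z=\nabla^2F(\hat w)^{-1}\Phi(x)^*e$ and $a_j=\Phi_jz/n$. Since $c|z|_\lambda^2\le\langle e,\Phi(x)z\rangle$, (6) yields $\sum_j|a_j|^2\le|z|_\lambda^2/n\le Ch(x)$. Moreover,
$$\langle e,\Phi(x)\Delta_i\rangle=\langle a_i,g_i\rangle-\sum_j\langle a_j,r_{ij}\rangle.$$
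Let $\mathcal V(x)=\sum_i|\Phi(x)\Delta_i|^2$. By Cauchy–Schwarz and (7),
$$\sum_i\Big(\sum_j|a_j|P_{ij}\Big)^2\le Cs^2\sum_j|a_j|^2\,\mathcal V(X_j).$$
Summing over a basis of vectors $e$ gives
$$\mathcal V(x)\le Ch(x)\big(1+s^2\max_j\mathcal V(X_j)\big).$$
Taking $x=X_j$ shows that $\max_j\mathcal V(X_j)\le Cs^2$ when $s$ is small. Hence $\mathcal V(x)\le Ch(x)$ for all $x$ and all choices of labels.

We now use Theorem 6.7 of Boucheron et al. (2013). It states that if a function $Z$ of independent variables satisfies $\sum_i(Z-Z_i)^2\le v$, where $Z_i$ is its infimum over the $i$-th variable, then $\mathbb P(Z-\mathbb EZ>u)\le e^{-u^2/(2v)}$. Applied to the coordinates of $\pm\theta_{n,\lambda}(x)$, it gives tails $Ce^{-cu^2/h(x)}$. This proves the first claim. It also shows that $\theta_{n,\lambda}(X_i)$ has variance at most $Ch_i$.

**Control of the bias.** Expectations are now over the labels. Let $\bar w=\mathbb E\hat w$, $\bar F=\mathbb EF$ and $\mu_i=\rho|_{X_i}$. Take $Y_i'$ to be an independent copy of $Y_i$. Then $\hat w+\Delta_i$ has the law of $\hat w$ and is independent of $Y_i$. Using (7), and then Taylor's formula with the variance bound,
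$$\mathbb E\nabla S(\Phi_i\hat w,Y_i)=\mathbb E\nabla S_{\mu_i}(\Phi_i\hat w)+O(h_i)=\nabla S_{\mu_i}(\Phi_i\bar w)+O(h_i).$$
For a quadratic surrogate, the two ends are equal.

Since $\mathbb E\nabla F(\hat w)=0$, we have $\nabla\bar F(\bar w)=n^{-1}\sum_i\Phi_i^*O(h_i)$. By (5), $\|h\|_n\le C\lambda^{-p-\sigma/2}/n$. Let $\tilde w$ minimize $\bar F$. Strong convexity gives
$$|\bar w-\tilde w|_\lambda\le C\beta.\tag{8}$$
Next, $\nabla S_{\mu_i}(\theta^*(X_i))=0$. So (4) and (5) give $|\langle\nabla\bar F(w_\lambda),w\rangle|\le C\lambda^q|w|_\lambda$ for all $w$, and hence $|\tilde w-w_\lambda|_\lambda\le C\lambda^q$. The second claim follows from (4), (6) and (8). ∎

### A.2 Proof of Theorem 2

Since $\ell$ is bounded, we may assume that $n$ is large. The choice of $\lambda$ gives $s\le C\lambda^\kappa$ and $\beta\le C_0^{-\nu_1}\lambda^q$.

**Localization.** A quadratic surrogate satisfies the hypotheses of Lemma 1. Otherwise, let $R_0\ge B^2$ bound $\|\theta^*\|_{L^\infty}$ over the class, and put $R=R_0+3$. Replace $S$ by
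$$\tilde S(\theta,y)=\chi(\theta)S(\theta,y)+C'\,\Upsilon(|\theta|^2).$$
Here $\chi$ is smooth, compactly supported, and equal to one for $|\theta|\le R+1$. The function $\Upsilon$ is smooth and convex, vanishes up to $R^2$, and has slope one beyond $(R+1)^2$. For $C'$ large, $\tilde S$ satisfies the hypotheses of Lemma 1. It equals $S$ for $|\theta|\le R$, so it has the same $\theta^*$.

For $\tilde S$ we have $\|\bar\theta\|_{L^\infty}\le R_0+1$, for the following reasons.

- If $q>p$, this follows from Lemma 1.
- If $q=p=1/2$, then $\theta^*=\Phi w^*$ with $\|w^*\|\le B$, and $w^*$ minimizes the unpenalized part of $\bar F$. So $\|\tilde w\|\le B$. By (6) and (8), $\|\Phi(\bar w-\tilde w)\|_{L^\infty}\le CC_0^{-\nu_1}\le1$.

Outside an event of probability $Cne^{-c/s^2}$, all fitted training scores therefore have norm below $R$. The solution for $\tilde S$ is then stationary for the original objective, so the two estimators coincide.

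**From scores to decisions.** The pointwise regret is either zero or at least $\gamma=\gamma(\rho|_x)$. Put $\xi=|\theta_{n,\lambda}(x)-\bar\theta(x)|$ and $b=|\bar\theta(x)-\theta^*(x)|$. By (2), the regret is at most
$$C\xi\,\mathbf 1_{\gamma\le C\xi}+Cb\,\mathbf 1_{\gamma\le Cb}.\tag{9}$$
This is the refined calibration of Cabannes et al. (2021), applied separately to the two errors.

By Lemma 1 and Assumption 4, the first term has expectation at most $Cs\,\mathbb Ee^{-c\gamma^2/s^2}\le Cs^{1+\alpha}$.

The second term has expectation at most $C\|b\|_{L^\infty}^{1+\alpha}\le C\lambda^{(q-p)(1+\alpha)}$. Splitting according to whether $b\le u$, this expectation is also at most $Cu^{1+\alpha}+C\|b\|_{L^2}^2/u$. We take $u=\lambda^{2q/(2+\alpha)}$ and keep the better of the two bounds.

The total is at most $C\lambda^{\kappa(1+\alpha)}+Cne^{-c/s^2}$. The last term is negligible, because $s$ decays polynomially in $n$. ∎

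### A.3 Upper bounds in Theorem 4

Under a hard margin, (9) gives
$$\mathbb E\,\mathcal E\le C(\lambda+\beta^2)+Cne^{-cn\lambda}.$$
For a quadratic surrogate, take $\lambda=C_0\log(n)/n$. For any other smooth surrogate, $\beta=1/(n\lambda)$. Take $\lambda=C_0n^{-2/3}$, for which the localization above applies.

A polyhedral surrogate is Lipschitz. So the expected surrogate excess risk of (1) is at most $C\lambda+C/(n\lambda)$ (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). For consistent polyhedral surrogates, $\mathcal E$ is at most a constant times the surrogate excess risk (Frongillo and Waggoner, 2021, Theorem 1). Take $\lambda=n^{-1/2}$. ∎

## Appendix B. Lower bounds

The hard problem is a union of two or three *blocks* of inputs. Each block uses its own coordinates of $w$, so that (1) decouples, and each defeats one range of $\lambda$. We describe an input by its score $\Phi(x)w$ and its label distribution.

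The construction has a small parameter $\iota>0$. Until Appendix B.6, constants depend on neither $\iota$ nor $B$. We first fix $\iota$ and then let $n\to\infty$.

### B.1 Common ingredients

**Scales.** For Theorem 5, set
$$\lambda_0=n^{-1/\nu_1},\quad t=\lambda_0^\kappa,\quad\omega=t^\alpha,\quad W=\lambda_0^{2q}/t^2,\quad A=\lambda_0^{1/2-q}.$$
For $\mathcal P_B$, set $t=A=1$ and $\omega=W=\lambda_0$, where $\lambda_0$ is the rate to be proved, up to a constant in the quadratic case. In all cases, the goal is an excess risk of at least $c\,\omega t$.

The condition $\nu_1>\nu_0$ implies $\nu_1>2q$ and $2\kappa<q$. Hence, for Theorem 5, and also for $\mathcal P_B$ with $\lambda_0=n^{-2/3}$,
$$\omega\le W\le\lambda_0^q\le t^2,\qquad\omega t=o(\lambda_0^q),\qquad n^{-1/2}\log n=o(\lambda_0^q).\tag{10}$$

**Two conflicting pairs.** We use bounded optimal pairs $(\theta_\pm,\mu_\pm)$ with different optimal decisions, gaps at least $ct$, and $|\theta_+-\theta_-|\le Lt$ for a constant $L$.

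For $t=1$, any two pairs with different decisions will do. For $t\to0$, join two full-support distributions with different optimal decisions by a segment on which the affine functions $\mu\mapsto\ell_\mu(z)$ are distinct. Take $\mu_\pm$ at distance $t$ on either side of a breakpoint of their minimum. The minimizer of $S_\mu$ is $C^1$ in $\mu$ by the implicit function theorem, which provides $L$.

We also fix an optimal pair $(\theta_0,\mu_0)$ and a unit vector $e$, to be specified in each case.

**Lemma 9 (Overlap).** *Suppose that two groups of inputs, each of mass $\pi$, have label distributions $\mu_+$ and $\mu_-$. Suppose that their fitted scores are uniform on two balls of radius $r>0$ whose centers are at most $r$ apart. Then these groups contribute at least $c\pi t$ to the excess risk of every decoding.*

*Proof.* The intersection of the balls contains a ball of radius $r/2$. Any decision there has regret at least $ct$ for $\mu_+$ or for $\mu_-$. ∎

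**Anchors.** An *anchor* consists of two optimal pairs $(\theta_1,\mu_1)$ and $(\theta_2,\mu_2)$ such that
$$\Lambda(a)=\tfrac12S_{\mu_1}(a\theta_1)+\tfrac12S_{\mu_2}(a\theta_2)$$
satisfies $\Lambda(a)-\Lambda(1)\ge c(a-1)^2$ on $[0,2]$. It is *sharp* if this holds with $|a-1|$ in place of $(a-1)^2$. For a smooth surrogate, any optimal pair with $\theta\ne0$, taken twice, is an anchor.

Every polyhedral surrogate has a sharp anchor. Take $t=1$, and suppose that $a\theta_+$ minimizes $S_{\mu_+}$ for all $a\ge1$. Then each $S(\cdot,y)$ is bounded on this ray, hence everywhere nonincreasing in the direction $\theta_+$. If the same held for $\theta_-$, then $\theta_++\theta_-$ would minimize both $S_{\mu_\pm}$, contradicting consistency. So one of the two rays has an outermost minimizer, which we call $\theta_1$. Since $0$ cannot minimize both $S_{\mu_\pm}$, one of the rays has a nonzero innermost minimizer, which we call $\theta_2$. Then $\Lambda$ is piecewise affine with unique minimizer $1$.

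Each block has a scalar coordinate $a$ and two equally likely inputs with scores $a\theta_i$ and labels $\mu_i$. These anchor inputs share equally, across blocks, the mass left by the other groups. The other groups have total mass at most $\iota+o(1)$.

We work on the following event. Each of the at most five other groups has empirical mass at most $100$ times its mass, and the frequency of each anchor input and label is within $n^{-1/2}\log n$ of its mean. This event has probability at least $0.95-o(1)$. All further events will have probability tending to one, and none will depend on $\lambda$.

**Lemma 10 (Anchoring).** *In a block whose other groups have mass $\pi$, for all $\lambda>0$,*
$$c\min(1,1/\lambda)\le\hat a\le2,\qquad|\hat a-1|\le C(\lambda+\pi+n^{-1/2}\log n).$$

*Proof.* Minimize the loss of the other groups, plus the penalty of the other coordinates, over those coordinates. The result is a convex function $\Psi(a)\ge0$. Setting those coordinates to zero shows that $\Psi\le C\pi$ on $[-1,3]$, so its slopes on $[0,2]$ are $O(\pi)$.

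On $[0,2]$, the subgradients of the reduced objective therefore have the form
$$\pi_0g+\lambda a+O(\pi+n^{-1/2}\log n),\qquad g\in\partial\Lambda(a),$$
where $\pi_0\ge1/4$ is the anchor mass. Since $g\cdot(a-1)\ge c(a-1)^2$, they are positive at $2$ and at most $\lambda a-c$ on $[0,1/2]$. This gives the first claim. The second follows because one of them vanishes at $\hat a$. ∎

### B.2 Block I: strong regularization

The coordinates are $(a,b)\in\mathbb R^2$, with squared norm $a^2+b^2/A^2$. The true parameter is $(1,1)$. Besides the anchor, there are two groups.

- The first has mass $\omega$, score $a\vartheta+b(\theta_\pm-\vartheta)$ and labels $\mu_\pm$. The sign is uniform, and $\vartheta$ is uniform on the ball of center $\theta_+$ and radius $Lt$.
- The second is one input of mass $W$, with score $a\theta_0+(b-a)te$ and labels $\mu_0$.

All these scores have the form $a(\theta^*(x)-v(x))+b\,v(x)$ with $|v|\le Ct$. By convexity in $b$, we have $|\hat b|\le A^2|g|/\lambda$, where $g$ is a subgradient in $b$ of the empirical loss at $(\hat a,0)$.

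If $t=1$, then $|g|\le C\lambda_0$. Otherwise $S$ is smooth, and
$$|g|\le\Big|\frac1n\sum_i\langle v(X_i),\nabla S(\theta^*(X_i),Y_i)\rangle\Big|+CWt\,(t+|\hat a-1|),$$
where the sum runs over the two groups. This sum is centered, with standard deviation at most $Ct\sqrt{W/n}=o(\lambda_0^{2q})$.

We have $A^2Wt^2=\lambda_0$. Using Lemma 10 and (10), we obtain in both cases
$$|\hat b|\le C\frac{\lambda_0}\lambda+C\frac{\lambda_0}t\min(1,1/\lambda).$$
Since $\lambda_0/t\to0$, there is a constant $C_1$ such that $|\hat b|\le\hat a/2$ for all $\lambda\ge C_1\lambda_0$. The fitted scores in the first group are $(\hat a-\hat b)\vartheta+\hat b\theta_\pm$, so Lemma 9 applies. The excess risk is at least $c\,\omega t$ for every $\lambda\ge C_1\lambda_0$.

### B.3 Block II: extrapolation of a drift

The coordinates are $(a,b,u)\in\mathbb R\times\mathbb R^k\times U$, where $U$ is a subspace of $(\mathbb R^k)^D$. The squared norm is $a^2+|b|^2/A^2+|u|^2/A_u^2$, and the true parameter is $(1,0,0)$. Besides the anchor, there are two groups.

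- The *crowd* has mass $M=\iota\lambda_0^{2p-\sigma}$, split equally among $D$ inputs called cells. Cell $j$ has score $a\theta_0+\epsilon b+u_j$ and labels $\mu_0$.
- The *probes* have mass $\omega$, score $a\theta_\pm+b_l\vartheta$ and labels $\mu_\pm$. The sign and $l\in\{1,\dots,k\}$ are uniform, and $\vartheta$ is uniform on the centered ball of radius $2Lt$.

The parameters $D$, $U$, $A_u$ and $\epsilon$ are chosen below.

If $|\hat b|_\infty\ge1$, then Lemma 9 and $\hat a\le2$ give an excess risk of at least $c\,\omega t$. We therefore suppose that
$$\lambda\le C_1\lambda_0\quad\text{and}\quad|\hat b|_\infty<1,\tag{11}$$
and we seek a contradiction.

Let $g_i$ be the subgradients of the individual losses that appear in the optimality conditions of (1). Put
$$G=\frac1{nM}\sum_{i\in\text{crowd}}g_i,\qquad\theta_c=\hat a\theta_0+\epsilon\hat b.$$
Under (11), the probes have bounded scores. We bound their contribution to the derivative in $b$ as we bounded $g$ in Block I. The optimality conditions in $b$ and in $a$ then give
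$$\epsilon M|G|\le C\big(\lambda_0^{2q}+\omega t|\hat a-1|\big),\tag{12}$$
$$\operatorname{dist}(0,\partial\Lambda(\hat a))\le C\big(M|G|+\omega+\lambda_0+n^{-1/2}\log n\big).\tag{13}$$

When (10) holds, we choose $\epsilon=\lambda_0^q/\sqrt M$. The left side of (13) is at least $c|\hat a-1|$. Substituting (12) and using $\omega t=o(\epsilon)$ gives $|\hat a-1|\le C\lambda_0^q$. Returning to (12), we conclude that
$$|G|+|\theta_c-\theta_0|\le C\epsilon.\tag{14}$$
The crowd would thus be almost at equilibrium, at a common score close to the true one. We now show that this is impossible.

### B.4 The drift

**Crowded cells.** Take
$$D=\lceil\lambda_0^{-\sigma}\rceil,\qquad A_u^2=\frac{\lambda_0D}{\iota M},\qquad U=\Big\{(u_je)_j:\ u_j\in\mathbb R,\ \sum_ju_j=0\Big\}.$$
The mean cell size is $m=nM/D$. It grows polynomially in $n$. We have $m/D\to0$ because $\nu_1>2q$, and $\epsilon m\le\sqrt\iota$.

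The optimality condition in $u$ reads
$$\frac1m\sum_{i\in\text{cell }j}\langle e,g_i\rangle+\chi\hat u_j=\zeta\quad\text{for all }j,\qquad\chi=\iota\lambda/\lambda_0.\tag{15}$$
Averaging over $j$ identifies the multiplier as $\zeta=\langle e,G\rangle$. By (11) and (14), with $\delta=C\sqrt\iota$,
$$\chi\le\delta,\qquad|\zeta|+|\theta_c-\theta_0|\le\delta/m.\tag{16}$$

**Curved surrogates.** Use crowded cells, with $\theta_0,\mu_0,e$ as in (3). Write $m(\mu_0(y)+\xi_j(y))$ for the number of labels $y$ in cell $j$, and $\operatorname{avg}$ for the average over cells. In probability,
$$\max_j|\xi_j|\to0,\qquad m\operatorname{avg}\xi_j\to0,\qquad m\operatorname{avg}\xi_j(y)\xi_j(y')\to\mu_0(y)\mathbf 1_{y=y'}.\tag{17}$$
The first limit follows from Bernstein's inequality and a union bound. The second quantity is centered, with variance $O(m/D)$. The third has the stated limiting mean, and variance $O(1/D)$ by the Efron–Stein inequality.

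As a function of $\hat u_j$, the left side of (15) is increasing. It has slope at least $c$ on $[-1,1]$, and it is $O(|\xi_j|+1/m)$ at zero. Hence $|\hat u_j|\le C(|\xi_j|+1/m)$.

Let $P_j=\sum_y\xi_j(y)f_y'(0)$ and $Q_j=\sum_y\xi_j(y)f_y''(0)$. Expanding (15) gives, uniformly in $j$ and $\lambda$,
$$P_j+(H+\chi)\hat u_j+Q_j\hat u_j+\tfrac T2\hat u_j^2=O(\delta/m)+o(|\xi_j|^2+1/m).$$
In particular, $\hat u_j=-P_j/(H+\chi)+O(|\xi_j|^2+1/m)$. Substitute this in the two second-order terms, average over $j$, and multiply by $m$. The linear term vanishes because $\sum_j\hat u_j=0$. By (17),
$$\frac{TV}{2(H+\chi)^2}-\frac J{H+\chi}=O(\delta)+o(1).$$
For $\iota$ small, this contradicts (3). Blocks I and II therefore cover all $\lambda>0$.

**Isolated cells.** On $\mathcal P_B$, we may instead take $D=n^3$, $U=(\mathbb R^k)^D$ and $A_u^2=\iota^{-3}$. With probability tending to one, no cell receives two samples. The optimality condition in $u$ then says that
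$$g_i\in\partial S(\theta_c-\tau g_i,Y_i),\qquad\tau=\frac{A_u^2}{n\lambda}.$$
Thus $g_i=\mathsf g_\tau(\theta_c,Y_i)$, where $\mathsf g_\tau(\cdot,y)$ is the Yosida approximation of $\partial S(\cdot,y)$. We use three standard facts (Brezis, 1973, Proposition 2.6). The map $\mathsf g_\tau$ is $1/\tau$-Lipschitz. Its norm is at most that of the smallest subgradient. It converges to that subgradient as $\tau\to0$.

Concentration of the label frequencies in the crowd gives
$$G=\sum_y\mu_0(y)\,\mathsf g_\tau(\theta_c,y)+O(n^{-1/2}\log n).\tag{18}$$
We use isolated cells only for $\lambda\ge c_2\log(n)/n$, with $c_2$ given in Appendix B.5. In this range, $\tau\to0$ uniformly.

**Polyhedral surrogates.** Finitely many scores suffice to minimize all the functions $S_\mu$ (Frongillo and Waggoner, 2021, Lemma 4). So some $\theta_0$ minimizes $S_\mu$ for an open set of distributions $\mu$.

Let $g_y^\circ$ be the smallest subgradient of $S(\cdot,y)$ at $\theta_0$. These vectors are not all zero, since $\theta_0$ cannot minimize every $S_\mu$. We can therefore choose an optimal pair $(\theta_0,\mu_0)$ with $\sum_y\mu_0(y)g_y^\circ\ne0$.

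Use isolated cells and a sharp anchor, with $\lambda_0=n^{-1/2}$ and $\epsilon=\lambda_0/\iota^2$. Then (12) gives $|G|\le C\iota$, and (13) forces $\hat a=1$. Since $\tau\ge\lambda_0/(C_1\iota^3)$, we get $|\theta_c-\theta_0|\le C\epsilon\le C\iota\tau$. Now (18) yields
$$\Big|\sum_y\mu_0(y)g_y^\circ\Big|\le C\iota+o(1),$$
which is a contradiction for $\iota$ small.

### B.5 Block III: very weak regularization

This block is used only on $\mathcal P_B$. Since $\theta_0$ does not minimize every $S(\cdot,y)$, there are a label $y_0$ and a vector $e'$ with $S(\theta_0+2e',y_0)<S(\theta_0+e',y_0)$.

The coordinates are $(a,b_1,\dots,b_{D'})$, with the Euclidean norm and $D'=\lceil n^{9/10}\rceil$. The true parameter is $(1,0,\dots,0)$. There are $D'$ cells, each of mass $m'/n$, where $m'=\lfloor c\log n\rfloor$. Half of cell $j$ is one input with score $a\theta_0+b_je'$ and labels $\mu_0$. The other half consists of probes with score $a\theta_\pm+b_j\vartheta$, as in Block II.

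Call a cell *misled* if it receives exactly $m'$ samples, all at its first input and all with label $y_0$. For $c$ small, this has probability
$$\binom n{m'}\Big(\frac{\mu_0(y_0)m'}{2n}\Big)^{m'}\Big(1-\frac{m'}n\Big)^{n-m'}\ge\Big(\frac{\mu_0(y_0)}{2}\Big)^{m'}\exp(-m')\ge n^{-1/10}.$$
By the bounded differences inequality, at least $n^{4/5}/2$ cells are misled, with probability tending to one.

Let $\lambda\le c_2\log(n)/n$. By Lemma 10, $\hat a\to1$. So $b\mapsto S(\hat a\theta_0+be',y_0)$ has slope at most $-c$ for $b\le1$. In a misled cell, the objective then has slope at most $-cm'/n+\lambda$ for $b_j\le1$. This is negative for $c_2$ small, so $\hat b_j\ge1$. Applying Lemma 9 to each misled cell gives an excess risk of at least $cn^{-1/5}$.

### B.6 Proof of the lower bounds in Theorems 4 and 5

We combine the blocks as follows.

- For a curved surrogate, use Blocks I and II with crowded cells.
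- For a polyhedral surrogate, use all three blocks, with isolated cells in Block II.
- For a quadratic surrogate, use Blocks I and III, with $C_1\lambda_0=c_2\log(n)/n$.

In each case, the blocks cover every $\lambda>0$ on one event of probability at least $1/2$. It remains to check the assumptions. Constants may now depend on $\iota$.

At the true parameter $w^*$, every score forms an optimal pair with its label distribution. When $t=1$, the features and $\|w^*\|$ are bounded and the gaps are bounded below. So the problem lies in $\mathcal P_B$ for $B$ large.

For Theorem 5, the gap is at least $ct$ on a mass $2t^\alpha$ and at least $c$ elsewhere. This gives Assumption 4.

The mean squared score is of order $a^2+\lambda_0^{2q}b^2$ in Block I, and of order $a^2+\lambda_0^{2q}|b|^2+(M/D)|u|^2$ in Block II. Hence $c\Sigma_0\preceq\Sigma\preceq C\Sigma_0$, where $\Sigma_0$ equals $1$ on the two anchor coordinates and $\lambda_0$ on the $O(\lambda_0^{-\sigma})$ others. By the Löwner–Heinz inequality, the same comparison holds for all powers in $[-1,1]$. So it suffices to check Assumptions 1–3 with $\Sigma_0$.

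- *Capacity.* We have $\operatorname{Tr}\Sigma_0^\sigma\le C$.
- *Interpolation.* In each block, $\|\Sigma_0^{1/2-p}w\|\asymp|a|+\lambda_0^{q-p}|b|+|u|$, because $A_u^2\asymp\lambda_0^{1-2p}$. This dominates every score, since $t+\epsilon\le C\lambda_0^{q-p}$.
- *Source.* The source norm is $\|\Sigma^{1/2-q}w^*\|$, which is at most $C(1+\lambda_0^{1/2-q}/A)\le C$. ∎

## Appendix C. Margin losses

### C.1 Proof of Theorem 7

For $\eta\in(1/2,1)$, the function $S_\eta$ is coercive and has negative derivative at zero. So $\Theta(\eta)$ is a nonempty compact subset of $(0,\infty)$.

We use one identity repeatedly. Let $\psi_\pm\in\partial S(\theta,\pm1)$, $r=\eta\psi_++(1-\eta)\psi_-$ and $v=\psi_--\psi_+$. If $v>0$ and $\eta+r/v\in(0,1)$, then
$$\theta\in\Theta(\eta+r/v).\tag{19}$$
For $\theta>0$ we have $\psi_-\ge|\varphi'(0)|$. So $v=(\psi_--r)/\eta$ is bounded below when $r$ is small. In particular, at a point of $\Theta(\eta)$, every $S_{\eta'}$ with $\eta'>\eta$ has a negative subgradient. Thus $\Theta$ is nondecreasing on $(1/2,1)$. Its graph is closed.

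Being monotone, $\Theta$ is single-valued and differentiable at some $\eta_1$. Let $\theta_1=\Theta(\eta_1)$. By (19), $|\theta-\theta_1|\le C|r|$ for $\theta$ near $\theta_1$ and $r\in\partial S_{\eta_1}(\theta)$. So this pair, taken twice, is an anchor. We now distinguish three cases.

**Case 1: $\Theta$ is constant.** By (19), a small subgradient forces $\theta=\theta_1$, so the anchor is sharp. Moreover, $\theta_1$ is optimal for an open set of $\eta$. These are the only two properties used in the polyhedral case of Appendix B.4. Hence $S$ is blocked at rate $n^{-1/2}$.

**Case 2: $\Theta$ is affine and not constant.** Then $I$ is an open interval. For $\theta=\Theta(\eta)$, choose subgradients with $\eta\psi_+(\theta)+(1-\eta)\psi_-(\theta)=0$.

Between $\theta$ and $\theta'=\Theta(\eta')>\theta$, their increments $\Delta_\pm\ge0$ satisfy
$$\eta'\Delta_++(1-\eta')\Delta_-=v(\theta)(\eta'-\eta).$$
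So $\psi_\pm$ are locally Lipschitz on $I$, and they are the derivatives of $S(\cdot,\pm1)$. We have $\psi_-=\eta v$ and $\psi_+=-(1-\eta)v$. If $v$ is constant, the first alternative of the theorem holds.

Otherwise, choose $\theta_0=\Theta(\eta_0)$ where $v'$ exists and is nonzero. Use the three blocks with isolated cells and $\lambda_0=n^{-2/3}$. Then $\tau\ge cn^{-1/3}$ and $\epsilon\le C\iota\tau$. By (14), $|G|+|\theta_c-\theta_0|\le C\iota\tau$. Differentiability at $\theta_0$ gives
$$\mathsf g_\tau(\theta_c,\pm1)=\psi_\pm-\tau\psi_\pm\psi_\pm'+O(\iota\tau)+o(\tau),$$
with the right side evaluated at $\theta_0$. By (18),
$$G=-\tau\,\eta_0(1-\eta_0)\,v(\theta_0)v'(\theta_0)+O(\iota\tau)+o(\tau).$$
This contradicts $|G|\le C\iota\tau$ for $\iota$ small.

**Case 3: $\Theta$ is not affine.** We use the touching-parabola argument of Bajšanski and Bojanić (1964). Choose $\eta'<\eta''$ at which $\Theta$ is single-valued and between which its graph leaves the chord $\mathsf l$. For a suitable sign $\varsigma$ and a small $c>0$, the function
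$$\varsigma(\theta-\mathsf l(\eta))+c(\eta-\eta')(\eta-\eta'')$$
has a positive maximum on this part of the graph. The maximum is attained at some $(\eta_0,\theta_0)$ with $\eta'<\eta_0<\eta''$. So there is a slope $s_0$ such that, for small $x$,
$$\theta_0+z\in\Theta(\eta_0+x)\quad\Longrightarrow\quad\varsigma(s_0x-z)\ge cx^2.\tag{20}$$

Use Blocks I and II with crowded cells, $e=1$ and $\lambda_0=n^{-2/3}$. Let cell $j$ have $m_j$ samples, of which a fraction $\eta_0+\xi_j$ are positive. Put $\varepsilon_j=|\xi_j|+|m_j/m-1|+1/m$. Given the cell sizes, the $\xi_j$ are independent centered binomial proportions. Since $m/D\to0$, with probability tending to one,
$$\max_j\varepsilon_j=o(1),\quad\operatorname{avg}\varepsilon_j^2\le\frac Cm,\quad\operatorname{avg}\xi_j=o\Big(\frac1m\Big),\quad\operatorname{avg}|\xi_j|\ge\frac c{\sqrt m}.\tag{21}$$

Let $\theta_0+z_j$ be the fitted score of cell $j$. By (15) and (16), there are $r_j\in\partial S_{\eta_0+\xi_j}(\theta_0+z_j)$ with
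$$\frac{m_j}mr_j+\chi z_j=\zeta',\qquad|\zeta'|\le\frac{2\delta}m,\qquad|\operatorname{avg}z_j|\le\frac\delta m.\tag{22}$$
Fix subgradients $\psi_\pm$ at $\theta_0$ with $\eta_0\psi_++(1-\eta_0)\psi_-=0$, and let $v_0=\psi_--\psi_+$. Write
$$r_j=-v_0\xi_j+(\eta_0+\xi_j)\Delta_++(1-\eta_0-\xi_j)\Delta_-,$$
where $\psi_\pm+\Delta_\pm$ are subgradients at $\theta_0+z_j$.

We can take $\Delta_+$, $\Delta_-$ and $z_j$ to have a common weak sign. If $z_j\ne0$, this is monotonicity. If $z_j=0$, it is possible because each $\Delta_\pm$ ranges over an interval containing zero. Then (22) gives $|\Delta_\pm|\le C\varepsilon_j$, and so $r_j=O(\varepsilon_j)$.

By (19), $\theta_0+z_j\in\Theta(\eta_0+x_j)$, where $x_j=O(\varepsilon_j)$ and
$$x_j=\xi_j+(\zeta'-\chi z_j)\big(1/v_0+O(\varepsilon_j)\big).\tag{23}$$
Let $E_j=\varsigma(s_0x_j-z_j)$. By (20), $E_j\ge cx_j^2$. Also $|z_j|\le C|x_j|+E_j$. Averaging (23) and using (21) and (22) gives
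$$|\operatorname{avg}x_j|\le C\delta/m+C\delta\operatorname{avg}E_j.$$
Since $\operatorname{avg}E_j=\varsigma(s_0\operatorname{avg}x_j-\operatorname{avg}z_j)$, we get $\operatorname{avg}E_j\le C\delta/m$ for $\delta$ small.

It follows that $\operatorname{avg}(|x_j|+|z_j|)\le C\sqrt{\delta/m}$. By (23), $\operatorname{avg}|\xi_j|\le C\sqrt{\delta/m}$. This contradicts (21) for $\iota$ small.

In all three cases, the problem belongs to $\mathcal P_B$ as in Appendix B.6. ∎

### C.2 Proof of Corollary 8

For each of the four losses, a multiple of $w^*$ is a well-specified parameter. So the upper bounds of Theorem 4 apply.

For the lower bounds, let $\theta_0=\Theta(\eta)$ and take $\theta_1=\theta_2=\theta_+=-\theta_-=\theta_0$. Then every input has true score $\pm\theta_0$ and noise level $1-\eta$, so the hard problem belongs to the class. The required conditions hold for every $\eta\in(1/2,1)$.

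- For the hinge loss, the anchor is sharp and $\sum_y\mu_0(y)g_y^\circ=1-\eta\ne0$.
- For the logistic loss, $J=0$, $V>0$ and $T=\eta(1-\eta)(1-2\eta)\ne0$.
- For the exponential loss, $T=0$ and $J=2\eta-1\ne0$.
- For the square loss, Blocks I and III need no further condition. ∎
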